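# Centroid Approximation for Bootstrap under the 0–1 Loss: Good Locations, Biased Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Centroid approximation replaces $m$ i.i.d. bootstrap particles by $m$ models that jointly minimize the expected best bootstrap loss, and weights each model by how often it is the best. For smooth losses, this objective is asymptotically a squared Wasserstein distance to the bootstrap distribution. We ask what happens for the classification error and other cube-root losses, and find that optimizing the particles makes the approximation worse. An exact limiting identity shows that optimal centroids underestimate the bootstrap second moment by two thirds of their excess loss. For the $k$-out-of-$n$ bootstrap with $k=o(n)$ and $d$ parameters, their Wasserstein error has exact order $m^{-1/(2d)}$. Thus, for $d\ge3$, $m$ optimal centroids are worth only about $\sqrt m$ i.i.d. particles. A polynomial gap also holds for Efron's bootstrap in every dimension $d\ge2$. For $k=o(n)$ the weights alone are responsible: with nearest-centroid weights, the same models attain the optimal order $m^{-1/d}$.

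## 1. Introduction

A bootstrap ensemble is expensive to deploy because every particle is a model that must be stored and evaluated. Ye & Liu (2022) proposed to choose a small ensemble by optimization. Their centroids minimize the expected smallest bootstrap loss in the ensemble, and their weights record which centroid attains it. Neither step needs a bootstrap particle to be computed. They justify the method by a Taylor expansion, which turns the objective into that of K-means on the bootstrap distribution.

The objective and the weights use only values of the loss, so they make sense for any loss. The first example to try is the error rate of a classifier. Its population loss is still locally quadratic, but its bootstrap loss is rough at every scale. This leads to the question of this paper:

*Do optimal centroids still improve on i.i.d. particles when models are compared by classification error?*

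For $d\ge2$ and large ensembles, they do not. The table gives the order of the rescaled $\mathcal W_1$ error, as $n\to\infty$, for $d\ge3$.

| Approximation with $m$ models | $k=o(n)$ | Efron's bootstrap, $k=n$ |
|---|---|---|
| i.i.d. particles | $m^{-1/d}$ | at most $m^{-1/d}$ |
| Optimal centroids | $m^{-1/(2d)}$ | at least $m^{-1/d+1/(4d^2)}$ |
| The same centroids, reweighted | $m^{-1/d}$ | not determined here |

These statements concern global minimizers of the objective, so better training cannot remove the gap. The proof in fact uses optimality to produce the bias. An optimal ensemble cannot be improved by dilating it, and this one condition determines its second moment.

**Notation.** We write $|\cdot|$ for the Euclidean norm and $a_+=\max(a,0)$. Positive constants $c,C$ may change from line to line. They depend on the model and on any subscripts, but never on $m$ or $n$. The relation $a\asymp b$ means $cb\le a\le Cb$.

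## 2. Background

Let $x_1,\dots,x_n$ be i.i.d., and let $\ell(x,\theta)$ be a loss with $\theta\in\Theta\subset\mathbb R^d$. The empirical loss is $\mathcal L$. The population loss $\mathcal L_\infty$ has an interior minimizer $\theta_0$ and Hessian $V$ there. Wasserstein distances $\mathcal W_p$ use the norm $\|v\|_D^2=v^\top Vv$.

Let $\pi$ be the law of the counts $w$ obtained by drawing $k$ data points with replacement. We assume
$$k\le n,\qquad k\to\infty,\qquad k/n\to\lambda\in[0,1].$$
The bootstrap loss is $\mathcal L_w(\theta)=k^{-1}\sum_iw_i\ell(x_i,\theta)$. Its minimizer $\hat\theta_w$ has law $\rho_\pi$ given the data. The empirical law of $m$ i.i.d. draws from $\rho_\pi$ is $\hat\rho_\pi$.

The centroids and weights of Ye & Liu (2022) are
$$\{\theta_j^*\}_{j=1}^m\in\arg\min_{\theta_1,\dots,\theta_m}\mathbb E_w\min_j\mathcal L_w(\theta_j),\qquad v_j^*\propto\mathbb P_w\Big(j\in\arg\min_i\mathcal L_w(\theta_i^*)\Big).\tag{1}$$
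They define the distribution $\rho_\pi^*=\sum_jv_j^*\delta_{\theta_j^*}$ and the excess loss
$$\mathcal E_n=\mathbb E_w\Big[\min_j\mathcal L_w(\theta_j^*)-\mathcal L_w(\hat\theta_w)\Big].$$
We assume that minimizers exist, as they do for the 0–1 loss, and allow any measurable choice among them. For smooth losses, Ye & Liu approximate $\mathcal E_n$ at the optimum by $\frac12\mathcal W_2^2[\rho_\pi^*,\rho_\pi]$.

## 3. Method

For a cube-root loss, the bootstrap loss near $\theta_0$ is a parabola plus a Brownian-type field. The parabola scales as $a^2$ under dilation by $a$, and the field scales as $\sqrt a$. The optimal ensemble must balance these two terms at $a=1$. The unrestricted minimizer obeys the same balance, and subtracting the two relations gives our identity.

The direction of the bias has an informal explanation. A region with centroid spacing $r$ loses about $\sqrt r$ against the best model in that region. Optimal centroids are sparser in the tails, so the tails lose more and win too rarely. With $r\approx m^{-1/d}$, this distorts the weights by about $m^{-1/(2d)}$, which is much more than the spacing.

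**Reweighting.** This explanation suggests keeping the centroids and changing their weights. Define
$$\rho_\pi^\circ=\text{the law, given the data, of the centroid nearest to }\hat\theta_w\text{ in }\|\cdot\|_D.\tag{2}$$
These are the ideal weights that Ye & Liu replace by the second formula in (1). Estimating them requires bootstrap particles during training. The cost at inference is still that of $m$ models.

**Connection to K-means.** K-means also underestimates the second moment, by exactly its squared quantization error. That deficit is of second order in the spacing. For a cube-root loss the deficit is of order one half in the spacing, and it dominates the error.

## 4. Theory

As in Ye & Liu (2022), we fix $m$ and $d$ and let $n\to\infty$. We then study how the limit depends on $m$. For a function $F$ on $\Theta$, write $F[t]=F(\theta_0+k^{-1/3}t)-F(\theta_0)$, and put
$$q_n(t)=k^{2/3}\mathcal L_\infty[t],\quad X_n(t)=k^{2/3}(\mathcal L-\mathcal L_w)[t],\quad Y_n(t)=k^{1/6}n^{1/2}(\mathcal L_\infty-\mathcal L)[t].$$
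The rescaled negative bootstrap loss is
$$Z_n(t):=-k^{2/3}\mathcal L_w[t]=X_n(t)+\sqrt{k/n}\,Y_n(t)-q_n(t).$$

**Assumption 1 (Quadratic population loss).** The matrix $V$ is positive definite, $q_n(t)\ge c|t|^2$, and $q_n(t)\to q(t):=\frac12t^\top Vt$ uniformly on compact sets.

This assumption puts no smoothness condition on the individual losses.

**Assumption 2 (Cube-root fluctuations).** There is a norm $\|t\|=\int|t^\top z|\,\Lambda(dz)$, with $\Lambda$ a finite measure on the unit sphere, for which the following holds. Let $X$ be the continuous centered Gaussian field with
$$X(0)=0,\qquad\mathbb E(X(s)-X(t))^2=\|s-t\|.$$
Then $Y_n$ converges in law to $X$, uniformly on compact sets. So does $X_n$ conditionally on the data, in probability.

This is the type of limit found by Kim & Pollard (1990). It takes the place of asymptotic normality.

**Assumption 3 (Moments).** For all $R\ge1$, $\mathbb E\sup_{|t|\le R}(|X_n(t)|+|Y_n(t)|)^4\le CR^2$.

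This assumption lets us pass from convergence in law to convergence of expected losses. Section 5 verifies all three assumptions for linear classification.

For an approximation $\nu$ of $\rho_\pi$, let $\operatorname{Err}(\nu)$ denote any limit point, as $n\to\infty$, of
$$k^{1/3}\,\mathbb E\,\mathcal W_1[\nu,\rho_\pi].$$
The expectation includes the training data. Every bound below holds for all limit points.

**Theorem 1.** *Under Assumptions 1–3, for every $m$ there is $\Delta_m>0$ such that $k^{2/3}\mathbb E\mathcal E_n\to\Delta_m$ and*
$$k^{2/3}\,\mathbb E\left[\int\|\theta-\theta_0\|_D^2\,d\rho_\pi-\int\|\theta-\theta_0\|_D^2\,d\rho_\pi^*\right]\to\frac23\Delta_m.$$
*Moreover, for every $\epsilon\in(0,1)$,*
$$c_\epsilon\Delta_m^{1+\epsilon}\le\operatorname{Err}(\rho_\pi^*)\le C_\epsilon\Delta_m^{1-\epsilon}.$$

The constant $2/3$ does not depend on $m$, $d$, $\lambda$ or the model. The second statement replaces the smooth surrogate theorem: the excess loss now measures the Wasserstein distance itself, rather than its square.

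Our next result gives exact orders when $k=o(n)$. This is the regime in which resampling consistently estimates the sampling distribution of a cube-root estimator (Lee & Pun, 2006).

**Theorem 2.** *Under Assumptions 1–3 with $\lambda=0$, for every $d\ge1$,*
$$\Delta_m\asymp m^{-1/(2d)},\qquad\operatorname{Err}(\rho_\pi^*)\asymp m^{-1/(2d)},\qquad\operatorname{Err}(\rho_\pi^\circ)\asymp m^{-1/d}.$$
*Every distribution $\nu$ with at most $m$ atoms, however it depends on the data, has $\operatorname{Err}(\nu)\ge cm^{-1/d}$.*

For Efron's bootstrap, which is the default in Ye & Liu (2022), the field $Y_n$ survives in the limit. The centroids can then move to places where the observed loss is unusually low. We show that this advantage is not enough.

**Theorem 3.** *Under Assumptions 1–3, for every $d\ge2$ and $\lambda\in[0,1]$,*
$$\operatorname{Err}(\rho_\pi^*)\ge c\,m^{-\frac1d+\frac1{4d^2}},\qquad\operatorname{Err}(\hat\rho_\pi)\le C\begin{cases}m^{-1/2}\log(1+m),&d=2,\\m^{-1/d},&d\ge3.\end{cases}$$

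**The distance $\mathcal W_2$.** All lower bounds also hold for $\mathcal W_2$, since $\mathcal W_2\ge\mathcal W_1$. For $d\ge5$, the bound for i.i.d. particles holds in $\mathcal W_2$ as well. The separation therefore occurs in the distance for which the method was designed.

**Scope.** The comparison with i.i.d. particles holds for all sufficiently large $m$. We do not locate the crossover, and centroids may win for very small ensembles. We also do not determine the exact exponent when $\lambda>0$.

## 5. Example

Consider features $(u,z)\in\mathbb R\times\mathbb R^d$, a label $y\in\{-1,1\}$, and the loss
$$\ell(x,\theta)=\mathbb I\{y\ne\operatorname{sign}(u+\theta^\top z)\}.$$
Let $\Theta$ be compact, and write $\zeta=u+\theta_0^\top z$ for the margin.

**Proposition 1.** *Suppose that $z$ has compact support and $\mathbb Ezz^\top$ is positive definite. Suppose that $\zeta$ has a bounded, positive, jointly continuous conditional density $f(\zeta\mid z)$, and that $\mathbb P(y=1\mid u,z)=1/(1+e^{-\zeta})$. Then Assumptions 1–3 hold, with*
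$$V=\tfrac12\mathbb E[f(0\mid z)zz^\top],\qquad\|t\|=\mathbb E\big[f(0\mid z)\,|t^\top z|\big].$$

Thus the failure occurs for well-specified logistic data, with an identifiable parameter and a fixed distribution.

## 6. Related Work

**Centroid approximation.** The existing guarantees for (1) relate it to K-means through regularity of the loss (Ye & Liu, 2022; Gong, Ye & Liu, 2021). Canas & Rosasco (2012) connect K-means to Wasserstein approximation, and Boutoille & Pagès (2026) give quantization rates for Bregman divergences. These results do not cover rough losses, where the loss-based and nearest-centroid assignments differ. Weighting fixed candidates by resampled wins is also the RELL bootstrap of Kishino, Miyata & Hasegawa (1990). Our exchange argument follows the idea of the micro–macro inequalities for optimal quantizers (Graf, Luschgy & Pagès, 2008).

**Cube-root asymptotics.** Efron's bootstrap is inconsistent for the maximum score estimator (Abrevaya & Huang, 2005). That failure concerns the relation between $\rho_\pi$ and the sampling distribution. Ours concerns the approximation of $\rho_\pi$, and occurs even when the bootstrap is consistent. For Brownian motion minus $t^2$, the relation $\mathbb E\tau^2=\mathbb EM/3$ between the maximizer and the maximum is known (Groeneboom, 2011; Janson, 2013). The observation added here is that it persists for optimal finite sets. Our absolute continuity lemma uses the Cameron–Martin theorem, as do Cattaneo, Cox, Jansson & Nagasawa (2025) in their study of argmax distributions.

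**Discretized Gaussian maxima.** Ritter (1990) found the optimal nonadaptive rate $m^{-1/2}$ for the maximum of Brownian motion. The general discretization bound of Borovkov et al. (2017) has an extra logarithmic factor, which we must avoid to get matching bounds. Ota (2026) sharply bounds the radius of the set of $\varepsilon$-near-maximizers for deterministic $\varepsilon$. Our tolerance is random, with mean $\Delta_m$, and combining that result with Markov's inequality gives only order $\sqrt{\Delta_m}$. Lemma 4 handles the random tolerance directly. These works do not give a lower bound on the error in the *law* of an optimally discretized maximizer.

## 7. Conclusion

For cube-root losses, the optimal solution of the centroid objective has a systematic second-moment deficit. In dimension two or more, this makes it polynomially less accurate than i.i.d. sampling. When the bootstrap uses $k=o(n)$ draws, the loss in the exponent is exactly a factor of two relative to optimal quantization, and nearest-centroid weights remove it.

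## References

- Abrevaya, J. and Huang, J. On the bootstrap of the maximum score estimator. *Econometrica*, 2005.
- Borell, C. Geometric bounds on the Ornstein–Uhlenbeck velocity process. *Z. Wahrsch. Verw. Gebiete*, 1985.
- Borovkov, K., Mishura, Y., Novikov, A., and Zhitlukhin, M. Bounds for expected maxima of Gaussian processes and their discrete approximations. *Stochastics*, 2017.
- Boutoille, G. and Pagès, G. Zador theorem for optimal quantization with respect to Bregman divergences. arXiv:2604.02354, 2026.
- Caffarelli, L. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.*, 2000.
- Canas, G. and Rosasco, L. Learning probability measures with respect to optimal transport metrics. *NeurIPS*, 2012.
- Cattaneo, M., Cox, G., Jansson, M., and Nagasawa, K. Continuity of the distribution function of the argmax of a Gaussian process. Preprint, 2025.
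- Fournier, N. and Guillin, A. On the rate of convergence in Wasserstein distance of the empirical measure. *Probab. Theory Related Fields*, 2015.
- Gong, C., Ye, M., and Liu, Q. Argmax centroid. *NeurIPS*, 2021.
- Graf, S., Luschgy, H., and Pagès, G. Distortion mismatch in the quantization of probability measures. *ESAIM Probab. Stat.*, 2008.
- Groeneboom, P. Vertices of the least concave majorant of Brownian motion with parabolic drift. *Electron. J. Probab.*, 2011.
- Janson, S. Moments of the location of the maximum of Brownian motion with parabolic drift. *Electron. Commun. Probab.*, 2013.
- Kim, J. and Pollard, D. Cube root asymptotics. *Ann. Statist.*, 1990.
- Kishino, H., Miyata, T., and Hasegawa, M. Maximum likelihood inference of protein phylogeny and the origin of chloroplasts. *J. Mol. Evol.*, 1990.
- Lee, S. M. S. and Pun, M. C. On m out of n bootstrapping for nonstandard M-estimation with nuisance parameters. *JASA*, 2006.
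- Mossel, E. and Neeman, J. Robust optimality of Gaussian noise stability. *J. Eur. Math. Soc.*, 2015.
- Ota, H. Sharp bounds for near-maximizers of Gaussian processes. arXiv:2611.16233, 2026.
- Ritter, K. Approximation and optimization on the Wiener space. *J. Complexity*, 1990.
- van der Vaart, A. and Wellner, J. *Weak Convergence and Empirical Processes*. Springer, 1996.
- Ye, M. and Liu, Q. Centroid approximation for bootstrap: Improving particle quality at inference. *ICML*, 2022. arXiv:2110.08720.

## Appendix A. Proof

### A.1 The limit problem

Let $Y$ be an independent copy of $X$, and put
$$G=X+\sqrt\lambda\,Y,\qquad Z=G-q.$$
The field $Z$ has maximum $M$ and an almost surely unique maximizer $\tau$ (Kim & Pollard, 1990, Lemma 2.6). For a finite set $S$, let $M_S$ and $\tau_S$ be its maximum and maximizer on $S$. Write
$$h=h_S=M-M_S,\quad\xi=\|\tau_S-\tau\|,\quad\delta(t)=\min_{s\in S}\|t-s\|,\quad\langle t\rangle=1+\|t\|.$$

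A *rule* is a nonempty random set $S$ of at most $m$ points such that $(Y,S)$ is independent of $X$. It is *optimal* if it almost surely maximizes the conditional expected maximum given $Y$ over all such sets. All optimal rules have the same value of $\mathbb Eh$, which we call $\Delta_m$. Let $\rho$ and $\rho_S$ be the laws of $\tau$ and $\tau_S$ given $(Y,S)$.

By Brownian scaling and Gaussian concentration,
$$U=\sup_t\big(|X(t)|+|Y(t)|-q(t)/2\big)$$
has all moments. We have $-U-\frac32q\le Z\le U-\frac12q$. In particular, $Z(t)\ge0$ implies $q(t)\le2U$.

Put $\bar U=\mathbb E[U\mid Y]$. An optimal rule does at least as well as $\{0\}$, so $\mathbb E[M_S\mid Y,S]\ge0$. It therefore contains a point $s$ with $q(s)\le2\bar U$. Hence $M_S\ge-U-3\bar U$, and
$$h+q(\tau)+q(\tau_S)\le C(U+\bar U).\tag{3}$$
These variables thus have all moments bounded uniformly in $m$.

**Lemma 1.** *Every subsequence has a further subsequence along which, for some optimal rule $S$,*

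- $k^{2/3}\mathbb E\mathcal E_n\to\Delta_m>0$;
- *the rescaled second-moment difference in Theorem 1 tends to* $2\mathbb E[q(\tau)-q(\tau_S)]$;
- $k^{1/3}\mathbb E\mathcal W_1[\rho_\pi^*,\rho_\pi]\to\mathbb E\mathcal W_1[\rho_S,\rho]$;
- $k^{1/3}\mathbb E\mathcal W_1[\rho_\pi^\circ,\rho_\pi]\le C\,\mathbb E\delta(\tau)+o(1)$.

*The variable $k^{1/3}(\hat\theta_w-\theta_0)$ has bounded fourth moment. If $\lambda=0$, its conditional law converges to $\rho$ in expected $\mathcal W_1$ distance.*

*Proof.* Define $U_n$ like $U$, using $X_n,Y_n,q_n$. By Assumptions 1 and 3, the shell $2^{i-1}<|t|\le2^i$ contributes at most $C4^{-i}$ to $\mathbb EU_n^2$. Thus $\sup_n\mathbb EU_n^2<\infty$.

Let $S_n$ be the rescaled centroids. The proof of (3) applies to $Z_n$, with $\bar U_n=\mathbb E[U_n\mid\text{data}]$, and to every tied maximizer. This gives the fourth-moment bound and uniform integrability of all the quantities in the lemma.

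Regard $S_n$ as an element of the compact space $(\mathbb R^d\cup\{\infty\})^m$. Pass to a subsequence and an almost sure representation (van der Vaart & Wellner, 1996, §1.10) on which the following hold:

- $Y_n\to Y$ locally uniformly, and $S_n$ converges;
- $\mathbb E[U_n^2\mid\text{data}]$ has a finite limit;
- the conditional law of $X_n$ converges to that of $X$.

Let $S$ be the set of finite limit points of $S_n$. It is nonempty because some centroid satisfies $q_n(s)\le2\bar U_n$. The bound $Z_n\le U_n-q_n/2$ shows that points escaping to infinity do not affect the maximum. Hence the conditional expected maximum over $S_n$ converges to that over $S$. The same convergence holds for every fixed competitor, so $S$ is optimal.

Adding any point $u\notin S$ strictly increases the conditional expected maximum. Indeed, the triangle inequality gives, for each $s'\in S$,
$$\operatorname{Cov}\Big(X(u)-X(s'),\ \sum_{s\in S}(X(u)-X(s))\Big)\ge\|u-s'\|>0.$$
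A sufficiently large shift in this Gaussian direction makes $u$ the strict winner, so it wins with positive probability. It follows that $\Delta_m>0$ and that $S$ has $m$ distinct points.

Ties between these points have probability zero, so the weights in (1) converge. The argmax continuous mapping theorem gives convergence of the conditional law of the unrestricted maximizer to $\rho$. Uniform integrability now gives all the limits. For $\rho_\pi^\circ$, use the coupling in (2). ∎

**Lemma 2.** *The unconditional law of $\tau$ is absolutely continuous.*

*Proof.* By stationarity of increments, $\tau+s$ has the law of the maximizer of $Z(t)+t^\top Vs$.

Represent $X(t)$ as the integral of a white noise with control measure $\Lambda(dz)\,dy$ over the signed intervals $y\in[0,t^\top z]$. The matrix $\Sigma=\int zz^\top\Lambda(dz)$ is positive definite. For $R>0$, the function
$$\phi_s(t)=\int(z^\top\Sigma^{-1}Vs)\int_0^{t^\top z}\mathbb I\{|y|\le R\}\,dy\,\Lambda(dz)$$
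lies in the Cameron–Martin space. It equals $t^\top Vs$ for $|t|\le R$. For $|s|\le1$, it also satisfies $|\phi_s(t)-t^\top Vs|\le C_1|t|$ everywhere, with $C_1$ independent of $R$.

Suppose that a Lebesgue null set $A$ has $\mathbb P(\tau\in A)>0$. For large $R$, with positive probability, $Z$ has its maximizer in $A$ and satisfies $Z(t)<-C_1|t|$ for all $|t|\ge R$. By the Cameron–Martin theorem, $Z+\phi_s$ has both properties with positive probability.

On that event, $Z(t)+t^\top Vs$ agrees with $Z+\phi_s$ inside the ball and is negative outside it. Both vanish at zero, so they have the same maximizer. Thus $\mathbb P(\tau+s\in A)>0$ for every $|s|\le1$. This contradicts $\int\mathbb P(\tau+s\in A)\,ds=0$. ∎

### A.2 Proof of Theorem 1

**Lemma 3.** *Every optimal rule satisfies $\mathbb E[q(\tau)-q(\tau_S)]=\Delta_m/3$.*

*Proof.* For $a>0$, the pair $(\sqrt aX(\cdot/a),\sqrt aY(\cdot/a))$ has the law of $(X,Y)$, and $aS$ is a rule for this pair. Evaluating the dilated problem at $a\tau_S$ and using optimality gives
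$$\sqrt a\,\mathbb EG(\tau_S)-a^2\,\mathbb Eq(\tau_S)\le\mathbb EM_S.$$
Equality holds at $a=1$. Differentiating there gives $\mathbb EG(\tau_S)=4\mathbb Eq(\tau_S)$, and hence $\mathbb EM_S=3\mathbb Eq(\tau_S)$. The same argument on $\mathbb R^d$ gives $\mathbb EM=3\mathbb Eq(\tau)$. Subtract. ∎

Together with Lemma 1, this proves the identity in Theorem 1. To compare excess loss with distance, we integrate by parts conditionally on the maximizer.

Fix $(Y,S)$, a finite set $T$, and $t\in T$ with $\mathbb P(\tau_T=t)>0$. Let $\mathbb P_t$ denote conditioning on $\tau_T=t$. Put
$$D_u=X(t)-X(u),\qquad\kappa(u,v)=\tfrac12\big(\|u-t\|+\|v-t\|-\|u-v\|\big).$$
Before conditioning, $\kappa(u,v)$ is the covariance of $D_u$ and $D_v$. The triangle inequality gives
$$0\le\kappa(u,v)\le\min(\|u-t\|,\|v-t\|).\tag{4}$$

On any finite collection of points containing $T$, write $D_u=b_u^\top g$ with $g$ standard Gaussian. The event $\tau_T=t$ is a polyhedron whose facets have inward normals $b_v$, $v\in T\setminus\{t\}$. Assign each facet to one such $v$. Let $\sigma_v$ be its Gaussian surface measure divided by $|b_v|\mathbb P(\tau_T=t)$, or zero if no facet is assigned to $v$. For Lipschitz $F$, the divergence theorem gives
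$$\mathbb E_t[FD_u]=\mathbb E_t[\partial_uF]+\sum_v\kappa(u,v)\int F\,d\sigma_v.\tag{5}$$
Here $\partial_u$ is the derivative along $b_u$, so that $\partial_uD_v=\kappa(u,v)$.

**Lemma 4.** *Let $\mathcal N$ be a finite $1/2$-net of the unit sphere of $\|\cdot\|$. If $S\subset T$ and $H=M_T-M_S$, then for $r>0$ and $\varepsilon\in(0,\infty]$,*
$$\mathbb E_t\big[\min(\|\tau_S-t\|,r)\,\mathbb I\{H<\varepsilon\}\big]\le\frac43\sum_{e\in\mathcal N}\mathbb E_t\big[\min(H,\varepsilon)\,|D_{t+re}|\big].$$

*Proof.* Apply (5) to $F=\min(H,\varepsilon)$. The boundary terms are nonnegative by (4), and $\partial_uF=\kappa(u,\tau_S)\mathbb I\{H<\varepsilon\}$ almost everywhere.

For $x=\tau_S-t\ne0$, choose $e\in\mathcal N$ within $1/2$ of $x/\|x\|$. Then
$$\|x-re\|\le\big|\|x\|-r\big|+\tfrac12\min(\|x\|,r),$$
so $\kappa(t+re,\tau_S)\ge\frac34\min(\|x\|,r)$. Sum (5) over $u=t+re$, $e\in\mathcal N$, and use (4) for the other terms. ∎

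We will let $T\supset S\cup\{0\}$ increase to a dense set. Then $\tau_T\to\tau$ and $H\uparrow h$, while $q(\tau_T)\le2U$ provides domination.

Take $r=\langle t\rangle$ and $\varepsilon=\infty$ in Lemma 4, multiply by $\langle t\rangle^2$, and average. Since $|X|\le U+q/2$, the limit gives
$$Q:=\mathbb E\big[\langle\tau\rangle^2\min(\xi,\langle\tau\rangle)\big]\le C\,\mathbb E[h(1+U)^2].\tag{6}$$

**Lemma 5.** *For an optimal rule and $R\ge1$,*
$$\mathbb E\mathcal W_1[\rho_S,\rho]\le CQ,\qquad\Delta_m\le CR\,\mathbb E\mathcal W_1[\rho_S,\rho]+CQ/R.$$

*Proof.* We have $q(\tau_S-\tau)=q(\tau_S)-q(\tau)-\tau^\top V(\tau_S-\tau)$. Lemma 3 therefore gives $\mathbb E\xi^2\le C\mathbb E[\langle\tau\rangle\xi]$. For $K\ge1$,
$$\langle\tau\rangle\xi\le K\langle\tau\rangle\min(\xi,\langle\tau\rangle)+\xi^2/K.$$
Choosing a large constant $K$ yields $\mathbb E\xi^2\le CQ$. Since $\xi\le\min(\xi,1)+\xi^2$, the coupling $(\tau_S,\tau)$ proves the first bound.

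For the second bound, put $g_R=(\sqrt q-R)_+^2$. The function $q-g_R$ is $CR$-Lipschitz. As $g_R$ is convex and lies between $0$ and $q$,
$$g_R(\tau)-g_R(\tau_S)\le C\|\tau\|\min(\xi,\|\tau\|)\,\mathbb I\{q(\tau)>R^2\}\le\frac CR\langle\tau\rangle^2\min(\xi,\langle\tau\rangle).$$
Insert $q=(q-g_R)+g_R$ in Lemma 3. ∎

By (3) and Hölder's inequality applied to $h^{1-\epsilon}h^\epsilon\Xi$, every random variable $\Xi\ge0$ satisfies
$$\mathbb E[h\Xi]\le C_\epsilon\Delta_m^{1-\epsilon}\|\Xi\|_{L^{2/\epsilon}}.\tag{7}$$
Hence (6) gives $Q\le C_\epsilon\Delta_m^{1-\epsilon}$. Apply Lemma 5 with $R$ a sufficiently large multiple of $\Delta_m^{-\epsilon}$, and then Lemma 1. This completes the proof. ∎

### A.3 Proof of Theorem 2

Here $\lambda=0$, so $Z=X-q$. We first control the field near its maximizer without a logarithmic loss.

**Lemma 6.** *For every finite $T$, every $t\in T$ as above, every $u\in\mathbb R^d$ and every $p\ge1$,*
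$$\|D_u\|_{L^p(\mathbb P_t)}\le C_p\langle t\rangle^{3/2}\|u-t\|^{1/2}.$$

*Proof.* A standard Gaussian conditioned on a convex set with nonempty interior is a 1-Lipschitz image of a standard Gaussian (Caffarelli, 2000). Thus Lipschitz functions under $\mathbb P_t$ obey the usual Gaussian variance and concentration bounds. It suffices to bound $\mathbb E_tD_u$.

Let $\omega_v$ be the mass of $\sigma_v$, and put
$$\Gamma(r)=\sum_v\omega_v\min(r,\|v-t\|),\qquad L=\max_{r>0}\Gamma(r)/\sqrt r.$$
The maximum exists because $T$ is finite. Taking $F=1$ in (5) gives
$$0\le\mathbb E_tD_u=\sum_v\kappa(u,v)\omega_v\le L\|u-t\|^{1/2}.$$
We show that $L\le C\langle t\rangle^{3/2}$.

Let $r$ attain $L$. Points with $\|v-t\|<r/16$ contribute at most $\Gamma(r/16)\le L\sqrt r/4$ to $\Gamma(r)$. Points with $\|v-t\|>16r$ contribute at most $\Gamma(16r)/16\le L\sqrt r/4$. The remaining shell therefore has $\omega$-mass at least $L/(2\sqrt r)$.

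Split the shell into at most $C$ sets of diameter at most $r/32$. One of them, $B\subset T$, has $\omega(B)\ge cL/\sqrt r$. For $v,v'\in B$ we have $\kappa(v,v')\ge r/32$. Hence $\mathbb E_tD_v\ge cL\sqrt r$ for all $v\in B$.

Put $J=\min_{v\in B}(Z(t)-Z(v))$, which is nonnegative under $\mathbb P_t$. Dudley's entropy bound gives
$$\mathbb E_t\max_{v\in B}(\mathbb E_tD_v-D_v)\le C\sqrt r.$$
By convexity and nonnegativity of $q$, for $v\in B$,
$$q(v)-q(t)\ge-C\min(r\|t\|,\|t\|^2)\ge-C\|t\|^{3/2}\sqrt r.$$
Thus $\mathbb E_tJ\ge(cL-C\langle t\rangle^{3/2})\sqrt r$, while $\operatorname{Var}_tJ\le16r$. If $L$ exceeds a sufficiently large multiple of $\langle t\rangle^{3/2}$, Chebyshev's inequality gives $\mathbb P_t(J<\sqrt r)\le C/L^2$.

Now apply (5) with $F=(1-J/\sqrt r)_+$ and a point $u_0\in B$. We have $F=1$ on the facets assigned to $B$, and $|\partial_{u_0}F|\le16\sqrt r$. Also, $\operatorname{Var}_tD_{u_0}\le16r$. Therefore
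$$cL\sqrt r\le\frac r{32}\omega(B)\le\mathbb E_t[FD_{u_0}]+16\sqrt r\le4L\sqrt r\,\mathbb P_t(J<\sqrt r)+20\sqrt r.$$
This gives $cL\le C/L+20$, so $L\le C$. ∎

**Step 1: excess loss and spacing.** For every deterministic finite $S$ and $p\ge1$,
$$\|h_S\|_{L^p}\ge c\,\big\|\langle\tau\rangle^{-3/2}\delta(\tau)^{1/2}\big\|_{L^p}.\tag{8}$$
If $0\in S$, then also
$$\|h_S\|_{L^p}\le C_p\big\|\langle\tau\rangle^{3/2}\delta(\tau)^{1/2}\big\|_{L^p}.\tag{9}$$

For (8), take $r=\delta(t)>0$ in Lemma 4 and apply Lemma 6. This gives
$$\mathbb P_t(H<\varepsilon)\le C\varepsilon\langle t\rangle^{3/2}\delta(t)^{-1/2}.$$
Choose $\varepsilon$ so that the right side equals $1/2$.

For (9), let $s\in S$ be nearest to $t$. Then $H\le D_s+q(s)-q(t)$. Since $\delta(t)\le\|t\|$, we have $q(s)-q(t)\le C\|t\|\delta(t)\le C\langle t\rangle^{3/2}\delta(t)^{1/2}$. Apply Lemma 6. In both cases, average over $t$ and let $T$ become dense.

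**Step 2: the optimal value.** For an integer $j\ge1$, put $\beta=12j^{-1/d}$ and
$$N_j=\bigcup_{i\ge0}\big(4^i\beta\,\mathbb Z^d\cap[-2^i,2^i]^d\big).$$
The $i$th set is either $\{0\}$ or has at most $2^{-id}4^{-d}j$ points. Hence $|N_j|\le j$. Rounding toward zero shows that every $t$ is within $Cj^{-1/d}\langle t\rangle^2$ of $N_j$. By (9),
$$\|h_{N_j}\|_{L^p}\le C_pj^{-1/(2d)}.\tag{10}$$

Choose $R_0$ with $\mathbb P(\|\tau\|\le R_0-1)\ge3/4$. Given a finite set $S$, let $m_0$ count its points of norm at most $R_0$. By Lemma 2, balls of radius $c(1+m_0)^{-1/d}\le1$ around these points contain $\tau$ with probability at most $1/4$. Thus
$$\mathbb P\big(\|\tau\|\le R_0,\ \delta(\tau)\ge c(1+m_0)^{-1/d}\big)\ge\tfrac12.\tag{11}$$

Write $\eta=m^{-1/(2d)}$. Equations (8), (10) and (11) give $\Delta_m\asymp\eta$. They also show that an optimal set has $1+m_0\ge cm$. Finally, (11) implies $\mathcal W_1[\nu,\rho]\ge cm^{-1/d}$ whenever $\nu$ has at most $m$ atoms.

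**Step 3: higher moments at the optimum.** An optimal rule is a mixture of deterministic optimal sets. Fix one such set $S$. We claim that
$$\|h\|_{L^{9/4}}\le C\eta.\tag{12}$$
By (3), we may assume that $m$ is large.

At least half of the $m_0\ge cm$ points from Step 2 satisfy $\mathbb P(\tau_S=s)\le2/m_0$. Two of them, $s$ and $s'$, are within distance $Cm^{-1/d}$. Lemma 6 with $T=S$ gives
$$\mathbb E[M_S-M_{S\setminus\{s\}}]\le\mathbb E\big[(Z(s)-Z(s'))\mathbb I\{\tau_S=s\}\big]\le C\eta/m.$$
For every $u$,
$$M_{(S\setminus\{s\})\cup\{u\}}\ge M_{S\setminus\{s\}}+(Z(u)-M_S)_+.$$
Replacing $s$ by $u$ cannot improve $S$, so $\mathbb E(Z(u)-M_S)_+\le C\eta/m$.

Now $h\le h_{N_j}+\sum_{u\in N_j}(Z(u)-M_S)_+$. Using (10) with $p=10$ and Markov's inequality,
$$\mathbb P(h>2x\eta)\le C\Big(\frac{j^{-1/(2d)}}{x\eta}\Big)^{10}+\frac{Cj}{mx}.$$
For $1\le x\le m^{2/3}$, choose $j=\lceil mx^{-3/2}\rceil$. The right side is then at most $Cx^{-5/2}$. For $x>m^{2/3}$ we have $x\eta\ge x^{1/4}$, and the tenth-moment bound from (3) gives the same estimate. Integration proves (12).

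**Step 4: the two choices of weights.** By (6) and (12), $Q\le C\eta\le C\Delta_m$. Lemma 5 with a sufficiently large constant $R$ gives $\mathcal W_1[\rho_S,\rho]\asymp\eta$.

By Hölder's inequality, (8) and (12),
$$\mathbb E\delta(\tau)\le\|\langle\tau\rangle^{-3}\delta(\tau)\|_{L^{9/8}}\,\|\langle\tau\rangle^3\|_{L^9}\le C\eta^2=Cm^{-1/d}.$$
Lemma 1 transfers these estimates, and the lower bound from Step 2, to the bootstrap. ∎

### A.4 Proof of Theorem 3

The bound for $\hat\rho_\pi$ follows from Theorem 1 of Fournier & Guillin (2015), applied conditionally on the data. For a law with fourth moment $\mu_4$, that theorem bounds the expected empirical $\mathcal W_1$ distance by $C\mu_4^{1/4}$ times the rate in Theorem 3. It gives the same bound for $\mathcal W_2$ when $d\ge5$. Lemma 1 supplies the moment bound.

For the lower bound, we use Borell's inequality in its functional form (Borell, 1985; Mossel & Neeman, 2015). Let $g,g'$ be standard Gaussian vectors with coordinatewise correlation $\varrho\in[0,1)$, and let $\bar\Phi$ be the standard normal tail. If $F,F'$ take values in $[0,1]$ and have means $\bar\Phi(a),\bar\Phi(b)$, then
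$$\mathbb E[F(g)(1-F'(g'))]\ge\mathbb P(g_1\ge a,\ g_1'<b).\tag{13}$$
This extends to Gaussian fields by conditioning on finitely many coordinates of an orthonormal expansion and applying martingale convergence.

Let $S$ be an optimal rule and let $m$ be large. Set
$$x=2-1/d,\qquad r=m^{-x/d},$$
and partition $\mathbb R^d$ into cubes of side $r$.

For a fixed large $R_0$, the cubes inside $\{\|t\|<R_0\}$ carry probability at least $3/4$ under the unconditional law of $\tau$. For small $c$, those with probability below $cr^d$ carry at most $1/4$ in total. By Lemma 2, the remaining cubes have total volume bounded below. Thus at least $cm^x$ cubes $A$ in this ball satisfy
$$\mathbb P(\tau\in A)\ge cm^{-x}=:\bar\Phi(a).$$

Let $B_A$ be the event that $S$ has a point within distance $r$ of $A$. Since $\sum_A\mathbb P(B_A)\le Cm$, at least half of these cubes also satisfy
$$\mathbb P(B_A)\le Cm^{1-x}=:\bar\Phi(b).$$

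The fields $G/\sqrt{1+\lambda}$ and $Y$ are copies with correlation $\varrho=\sqrt{\lambda/(1+\lambda)}\le1/\sqrt2$. Apply (13) to $\mathbb I\{\tau\in A\}$ and $\mathbb P(B_A\mid Y)$. Restricting its right side to $a\le g_1\le a+1$ gives
$$\mathbb P(\tau\in A,\ B_A^c)\ge\tfrac12\bar\Phi(a)\,\bar\Phi\big((a+1-\sqrt2\,b)_+\big).$$
Here $a^2\sim2x\log m$ and $b^2\sim2(x-1)\log m$. Summing over the cubes yields
$$\mathbb P(\|\tau\|<R_0,\ \delta(\tau)>r)\ge m^{-\gamma-o(1)},\tag{14}$$
where, since $x\ge3/2$,
$$\gamma=\big(\sqrt x-\sqrt{2x-2}\big)^2=\frac{d^{-2}}{(\sqrt x+\sqrt{2x-2})^2}<\frac1{4d^2}.$$

Let $\Omega_r$ be the supremum of $|X(s)-X(t)|$ over $\|t\|\le R_0$ and $\|s-t\|\le r$. Dudley's bound and Gaussian concentration give $\|\Omega_r\|_{L^p}\le C_p\sqrt{r\log(1/r)}$.

Apply Lemma 4 with $\varepsilon=\infty$, average over $\|t\|<R_0$, and let $T$ become dense. Fatou's lemma and (7) give
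$$r\,\mathbb P(\|\tau\|<R_0,\ \delta(\tau)>r)\le C\,\mathbb E[h\Omega_r]\le C_\epsilon\Delta_m^{1-\epsilon}\sqrt{r\log(1/r)}.$$
With (14), this shows that $\Delta_m^{1-\epsilon}\ge m^{-x/(2d)-\gamma-o(1)}$. The exponent satisfies
$$\frac x{2d}+\gamma<\frac1d-\frac1{4d^2}.$$
Choose $\epsilon$ small and apply Theorem 1. Since $\Delta_m>0$, decreasing $c$ covers the finitely many remaining values of $m$. ∎

### A.5 Proof of Proposition 1

The classifier differs from the Bayes classifier only when $\zeta$ lies between $0$ and $-(\theta-\theta_0)^\top z$. Hence
$$\mathcal L_\infty(\theta)-\mathcal L_\infty(\theta_0)=\mathbb E\int_0^{-(\theta-\theta_0)^\top z}\tanh(y/2)\,f(y\mid z)\,dy.$$
Continuity, positivity and compactness give Assumption 1 with the stated $V$.

Let $P$, $P_n$ and $P_k^*$ be the population, empirical and resampled distributions. Put $\psi_t=\ell(\cdot,\theta_0+k^{-1/3}t)-\ell(\cdot,\theta_0)$. For $|t|\le R$, these functions form a VC-subgraph class of bounded index, with envelope
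$$F=\mathbb I\{|\zeta|\le CRk^{-1/3}\},\qquad PF\le CRk^{-1/3}.$$

For such a class, the $L^p$ norm of the supremum of the empirical process is at most $C_p$ times the $L^p$ norm of the empirical $L^2$ norm of the envelope (van der Vaart & Wellner, 1996, Theorem 2.14.1). Thus the fourth moment in Assumption 3 is at most
$$Ck^{2/3}\,\mathbb E\big[(P_nF)^2+(P_k^*F)^2\big]\le Ck^{2/3}\big((PF)^2+PF/k\big)\le CR^2.$$

Finally, $(\psi_s-\psi_t)^2$ is the indicator that two classifiers disagree. Therefore
$$k^{1/3}P(\psi_s-\psi_t)^2\to\|s-t\|$$
uniformly on compact sets. The same maximal inequality shows that replacing $P$ by $P_n$ changes this quantity uniformly by $O_p(k^{1/6}n^{-1/2})=o_p(1)$. The centering terms in the covariances vanish, since $k^{1/3}(P_nF)^2=o_p(1)$ and likewise for $P$.

The summands of $Y_n$ and $X_n$ are bounded by $Ck^{1/6}n^{-1/2}$ and $Ck^{-1/3}$, respectively, so the Lindeberg condition holds. The uniform-entropy central limit theorem for triangular arrays (ibid., Theorem 2.11.1) now applies to $Y_n$. It also applies conditionally to $X_n$, along subsequences on which the empirical covariances converge almost surely. This proves Assumption 2. ∎
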